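# What Factorial Difference-in-Differences Can Identify

Claude

*Autonomous unpublished manuscript*

**Abstract.** In factorial difference-in-differences (FDID), an event reaches every unit, so the data reveal only the sum of a unit's trend and its response to the event. Existing results separate the two through parallel trends assumptions that hold given one set of covariates. No such set need exist when the baseline factor $G$ affects other pre-event variables. We ask which causal diagrams permit identification by any method. Allowing every hidden variable to modify the response, we give necessary and sufficient conditions, and explicit formulas, for both causal moderation and effect modification. Causal moderation can be identified when canonical and factorial parallel trends both fail. If $G$ has no hidden parent, causal moderation is identified whenever effect modification is, but not conversely. Finally, if hidden variables may be excluded from the response, deciding identification becomes NP-hard, even for randomized $G$.

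*Keywords:* bad controls, causal diagram, causal moderation, completeness, parallel trends

## 1 Introduction

Researchers often ask whether a long-standing characteristic changed the impact of an event that spared no one. Our running example is Cao, Xu and Zhang (2022), who ask whether clan-based social capital ($G$) reduced the mortality caused by China's Great Famine. Xu, Zhao and Ding (2026), henceforth XZD, formalize such studies as *factorial difference-in-differences* (FDID). They show that the DID estimand equals *effect modification* under canonical parallel trends, and equals *causal moderation* if factorial parallel trends holds as well. They extend both results to assumptions that hold given a common vector of pre-event covariates.

A covariate can precede the event and still follow $G$. Clans long predate the pre-famine levels of schooling, urbanization and grain production used as controls in the running example. If clans affected schooling and schooling affects mortality trends, then canonical parallel trends calls for conditioning on schooling, while the total effect of clans calls for leaving it alone. In canonical DID, the unexposed group shows how a covariate affects the trend. FDID has no such group.

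This paper asks exactly when the two FDID estimands can be recovered. We write the before-after change as a *trend* $T$ plus a *response* $R$ to the event, and give each its own node in a causal diagram. We call a variable a *junction* if it has directed paths to both $T$ and $R$ on which every intermediate variable is hidden or has a hidden parent. Suppose every hidden variable is allowed to affect $R$. We prove the following.

- Causal moderation is identified if and only if $G$ is not an ancestor of any junction and a familiar condition on the confounding of $G$ holds. It is then a signed sum of controlled effects on the before-after change.
- Effect modification is identified if and only if $G$ shares no ancestor with any junction.

Both conditions can be checked in linear time. If diagrams may also exclude hidden variables from $R$, we prove that the decision problem is NP-hard.

These results add to two literatures. The first concerns moderation and covariate choice in DID. XZD, Zhang, Qin and Xu (2026), and Bearth, van 't Hoff and Johansen (2026) give sufficient conditions for causal moderation. Caetano et al. (2026) handle covariates affected by treatment, and Knaus and Pfleiderer (2026) and Rodrigues and Hatfield (2026) use graphs to select covariates, in each case with an untreated comparison group. To our knowledge, ours are the first necessary and sufficient graphical conditions under universal exposure. They cover every identification formula, including those that are not covariate adjustments.

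The second literature concerns graphical identification. For an observed outcome, complete polynomial-time algorithms are known (Tian and Pearl 2002; Shpitser and Pearl 2006; Huang and Valtorta 2006). Our outcome $R$ is never observed. Drawing a causal effect as a node is due to Nilsson et al. (2021). Junctions resemble the recanting witnesses of Avin, Shpitser and Pearl (2005), and Robins (2003) used additivity to equate natural and controlled direct effects. Tikka, Hyttinen and Karvanen (2019) proved a hardness result for a different extension of causal diagrams, context-specific independence.

Section 2 presents three examples, and Section 3 sets up the model. Section 4 gives the two criteria, Section 5 the hardness result, and Section 6 practical advice. All proofs are in the Supplementary Materials.

## 2 Three Examples

Write $\Delta Y=T+R$ for the before-after change and $\tau_{\rm cm}$ for the average effect of $G$ on $R$.

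**A control that can be neither kept nor dropped.** Let $G$ be randomized, and let it affect schooling $M$, which affects both $T$ and $R$. Factorial parallel trends holds, and canonical parallel trends holds given $M$. For any function $h$, replacing $(T,R)$ by $(T-h(M),R+h(M))$ leaves the data unchanged. It adds $E[h(M)\mid G=1]-E[h(M)\mid G=0]$ to $\tau_{\rm cm}$. Unless $M$ is independent of $G$, the data are compatible with every value of $\tau_{\rm cm}$.

**Identification without a valid set of controls.** Let $G\to M_1\to M_2$ be binary, with
$$P(M_1=1\mid G)=\tfrac14+\tfrac12G,\qquad P(M_2=1\mid M_1)=\tfrac14+\tfrac12M_1 .$$
Let $R=M_1$ and $T=M_2$, so that $\tau_{\rm cm}=1/2$. The DID estimand is $3/4$ with no controls, $2/5$ controlling for $M_2$, and $0$ controlling for $M_1$ or for both. Yet $\tau_{\rm cm}$ is identified. It is the effect of $G$ on $\Delta Y$ when $M_2$ is held fixed by intervention.

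**Identification without parallel trends.** Let a hidden $U$ affect $G$, $T$ and $R$. Let $G$ affect $T$ directly, and affect $R$ only through an unconfounded variable $M$. Neither parallel trends assumption holds in general. Proposition 1 nevertheless gives
$$\tau_{\rm cm}=\sum_m\{P(m\mid G=1)-P(m\mid G=0)\}\sum_gP(g)\,E[\Delta Y\mid g,m].$$
This is the front-door functional (Pearl 1995; Fulcher et al. 2020) applied to $\Delta Y$.

## 3 FDID with a Causal Diagram

### 3.1 Potential outcomes and estimands

We use the notation of XZD and omit the unit index. Let $Y_t(g,z)$ be the potential outcome in period $t\in\{\text{pre},\text{post}\}$ under baseline factor $g\in\{0,1\}$ and exposure $z\in\{0,1\}$. We observe $Y_t=Y_t(G,Z)$ and a vector $V$ of baseline variables that includes $G$.

**Assumption 1** (Universal exposure and no anticipation). $Z=1$, and $Y_{\rm pre}(g,0)=Y_{\rm pre}(g,1)$ for $g=0,1$.

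Define the trend and the response by
$$T(g)=Y_{\rm post}(g,0)-Y_{\rm pre}(g,0),\qquad R(g)=Y_{\rm post}(g,1)-Y_{\rm post}(g,0),$$
and put $T=T(G)$ and $R=R(G)$. Assumption 1 gives $\Delta Y=Y_{\rm post}-Y_{\rm pre}=T+R$. The DID estimand, effect modification and causal moderation are
$$
\begin{aligned}
\tau_{\rm did}&=E[\Delta Y\mid G=1]-E[\Delta Y\mid G=0],\\
\tau_{\rm em}&=E[R\mid G=1]-E[R\mid G=0],\\
\tau_{\rm cm}&=E[R(1)-R(0)].
\end{aligned}
$$

### 3.2 The diagram

A *diagram* is a directed acyclic graph whose nodes are the observed baseline variables $V$, finitely many hidden baseline variables, and the childless nodes $T$ and $R$. We write ${\rm pa}(N)$ for the parents of a node $N$. Each node counts as its own ancestor and descendant.

**Assumption 2** (Structural model). Each node is a function of its parents and its own error, and the errors are mutually independent. Setting $G=g$ yields $T(g)$ and $R(g)$. The functions defining $T$ and $R$ are bounded. The observed baseline variables take finitely many values, and every combination of values has positive probability.

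An estimand is *identified* if it takes the same value in any two models that satisfy Assumptions 1–2 for the diagram and have the same law of $(V,Y_{\rm pre},Y_{\rm post})$.

**Remark 1.** The level $Y_{\rm pre}$ may be left out of the diagram, and may then depend on all variables and errors in any way. Confounding that acts only on levels is therefore unrestricted, as usual in DID. If the level affects $T$ or $R$, it should be included in $V$. Our formulas use only $(V,\Delta Y)$. In our counterexamples, $Y_{\rm pre}=0$ unless it belongs to $V$, so it suffices to match the law of $(V,\Delta Y)$.

Assumption 3 below restricts the diagrams under consideration. It says that the researcher makes no claim about which hidden variables modify the impact of the event.

**Assumption 3** (Unrestricted hidden moderation). Every hidden variable is a parent of $R$.

All other arrows are arbitrary. In particular, hidden variables may be consequences of $G$, and may or may not affect $T$.

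### 3.3 Junctions

**Definition 1.** A baseline variable is *clean* if it is observed and all its parents are observed. Otherwise it is *opaque*. A baseline variable *reaches* $T$ if it has a directed path to $T$ whose interior nodes, if any, are all opaque, and likewise for $R$. A *junction* is a baseline variable, observed or hidden, that reaches both $T$ and $R$.

For a clean variable $C$, let $p_C$ denote $P(C\mid{\rm pa}(C))$ evaluated at the unit's observed values. Weighting by $1_{\{C=c\}}/p_C$ reproduces an intervention that holds $C$ at $c$. Thus a variable reaches $T$ when it can still affect $T$ after all clean variables downstream of it have been held fixed.

## 4 Identification

### 4.1 Identifying causal moderation

Let $C_0=G$, and let $C_1,\dots,C_k$ be the clean descendants of $G$ other than $G$, in a topological order. Choose any reference values $c_1,\dots,c_k$. Let $p_C^g$ be $p_C$ with $G$ replaced by $g$ in the conditioning set, so that $p_C^g=p_C$ unless $C$ is a child of $G$. For $j=0,\dots,k$, define
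$$
w_{g,j}=\prod_{l>j}\frac{1_{\{C_l=c_l\}}}{p_{C_l}}\times
\begin{cases}
1_{\{G=g\}}/p_G&\text{if $G$ is clean},\\
\prod_{l=1}^{j}p^g_{C_l}/p_{C_l}&\text{if $G$ is opaque},
\end{cases}
$$
and
$$\delta_j=E[(w_{1,j}-w_{0,j})\Delta Y],\qquad \delta_{-1}=0.$$
For clean $G$, $\delta_j$ is the controlled effect of $G$ on $\Delta Y$ with $C_{j+1},\dots,C_k$ held fixed. For opaque $G$, it is the corresponding effect of changing only the value that $G$ passes to its clean children.

**Proposition 1.** Under Assumptions 1–3, $\tau_{\rm cm}$ is identified if and only if

(i) no descendant of $G$, including $G$, is a junction; and

(ii) either $G$ is clean, or every child of $G$ that is an ancestor of $R$ is a clean baseline variable.

In that case,
$$\tau_{\rm cm}=\sum_{j:\ C_j\text{ reaches }R}(\delta_j-\delta_{j-1}).\tag{1}$$

Formula (1) releases the clean descendants of $G$ one at a time, a telescoping device familiar from structural nested models (Robins 1994). By (i), each release changes at most one of $T$ and $R$, and the diagram says which.

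Condition (ii) is a version of the condition of Tian and Pearl (2002), and would be needed even if $R$ were observed. Condition (i) is the cost of having no unexposed units. Randomizing $G$ cannot replace it, because in our counterexample $\Delta Y=0$ under every intervention on $G$.

**Remark 2.** Let $X$ be any set of observed non-descendants of $G$. Conditions (i)–(ii) also characterize identification of the function $\tau_{\rm cm}(x)=E[R(1)-R(0)\mid X=x]$. For sufficiency, condition each $\delta_j$ on $X=x$: the proof of (1) rests on a unit-level identity, and its interventions do not change $X$. Necessity follows from $\tau_{\rm cm}=E[\tau_{\rm cm}(X)]$.

### 4.2 Identifying effect modification

Let $D_1,\dots,D_q$ be the clean variables that share an ancestor with $G$. Order them topologically so that the ancestors of $G$ among them, $D_1,\dots,D_m$, come first. Choose reference values $d=(d_1,\dots,d_q)$, and define
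$$\omega_j=\prod_{l>j}\frac{1_{\{D_l=d_l\}}}{p_{D_l}},\qquad
\mu(x)=E\Big[\Delta Y\prod_{l=1}^q\frac{1_{\{D_l=x_l\}}}{p_{D_l}}\Big].$$
Let $\tilde D_l=D_l$ if $l\le m$ and $D_l$ reaches $T$, and let $\tilde D_l=d_l$ otherwise. Put
$$\beta(g)=E\Big[\mu(\tilde D)+\sum_{j>m:\ D_j\text{ reaches }T}(\omega_j-\omega_{j-1})\Delta Y\ \Big|\ G=g\Big].$$
Proposition 2 below shows that $\beta(1)-\beta(0)$ is the gap in trends between the groups whenever that gap is identified.

**Proposition 2.** Under Assumptions 1–3, $\tau_{\rm em}$ is identified if and only if no junction shares an ancestor with $G$. In that case,
$$\tau_{\rm em}=\tau_{\rm did}-\{\beta(1)-\beta(0)\}.\tag{2}$$

### 4.3 Comparing the two estimands

Table 1 applies the criteria. Rows 1–3 represent settings studied by XZD. In row 3, their results identify the average of the conditional effect modifications, which they distinguish from $\tau_{\rm em}$. Proposition 2 shows that $\tau_{\rm em}$ itself cannot be recovered there. Rows 4, 7 and 8 are the examples of Section 2.

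**Table 1.** Identification in eight diagrams. The variable $U$ is hidden.

| | Arrows | Junctions | $\tau_{\rm em}$ | $\tau_{\rm cm}$ |
|---|---|---|---|---|
| 1 | $G\to R$ | none | yes | yes |
| 2 | $G\to R$; $U\to G,R$ | none | yes | no |
| 3 | $G\to R$; $X\to G,T,R$ | $X$ | no | yes |
| 4 | $G\to M$; $M\to T,R$ | $M$ | no | no |
| 5 | $G\to R$; $G\to M\to T$ | none | yes | yes |
| 6 | row 5 and $U\to M,R$ | $G,U$ | no | no |
| 7 | $G\to M_1\to R$; $M_1\to M_2\to T$ | none | yes | yes |
| 8 | $G\to M\to R$; $G\to T$; $U\to G,T,R$ | $U$ | no | yes |

**Corollary 1.** Suppose Assumptions 1–3 hold.

(i) If $G$ is clean and $\tau_{\rm em}$ is identified, then $\tau_{\rm cm}$ is identified. The converse fails.

(ii) Adding or removing arrows into $T$ from non-descendants of $G$, observed or hidden, changes neither the identifiability of $\tau_{\rm cm}$ nor formula (1).

In XZD, effect modification is the first step toward causal moderation. Part (i) shows that when the direct causes of $G$ are measured, the descriptive estimand $\tau_{\rm em}$ is the harder one to identify. Part (ii) shows that once hidden confounders may affect the response, excluding them from the trend does nothing for causal moderation.

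## 5 Extension to Restricted Hidden Moderation

Now drop Assumption 3. Adding the missing arrows into $R$ enlarges the set of models, so the conditions of Propositions 1–2, checked in the enlarged diagram, remain sufficient. Proposition 3 below shows that no criterion checkable in polynomial time is necessary and sufficient for all diagrams, unless ${\rm P}={\rm NP}$.

**Proposition 3.** Under Assumptions 1–2 alone, deciding from the diagram whether $\tau_{\rm cm}$ is identified is NP-hard, and so is the same problem for $\tau_{\rm em}$. This remains true when $G$ has no parents and the parents of $T$ are observed variables other than $G$.

In these diagrams, factorial parallel trends holds because $G$ is randomized, and canonical parallel trends holds given the parents of $T$. If $R$ were observed, a difference in means would identify both estimands. The hardness therefore comes entirely from observing only $T+R$.

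## 6 Recommendations for Applied Researchers

First, date each covariate relative to $G$ as well as to the event. For a covariate that follows $G$, ask separately whether it affects the trend and whether it affects the response.

Second, check for junctions before choosing controls. In the running example, suppose clans affected schooling, and schooling directly affects both ordinary mortality trends and vulnerability to famine. Then no set of controls identifies the total causal moderation of social capital. If schooling affects only the trend and is unconfounded, as in row 5 of Table 1, it should be held fixed even though it follows $G$. We do not claim to know which diagram describes those data.

Third, when a criterion holds, use (1) or (2). Both are smooth functions of cell probabilities and cell means, so their sample analogs are asymptotically normal by the delta method.

Our negative results say that no formula is valid in all models of the diagram. Information of another kind, such as functional forms, instrument relevance, or a link between pre-event and post-event trends, can still yield identification.

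## References

Avin, C., Shpitser, I. and Pearl, J. (2005). Identifiability of path-specific effects. *IJCAI*.

Bearth, N., van 't Hoff, N. and Johansen, T. S. D. (2026). Group-level treatment effect heterogeneity in difference-in-differences: A balanced approach. arXiv:2606.24785.

Caetano, C., Callaway, B., Payne, S. and Sant'Anna, H. (2026). Difference-in-differences with "bad controls". arXiv:2608.03881.

Cao, J., Xu, Y. and Zhang, C. (2022). Clans and calamity: How social capital saved lives during China's Great Famine. *Journal of Development Economics* 157.

Evans, R. J. (2018). Margins of discrete Bayesian networks. *Annals of Statistics* 46.

Fulcher, I. R., Shpitser, I., Marealle, S. and Tchetgen Tchetgen, E. J. (2020). Robust inference on population indirect causal effects: The generalized front door criterion. *JRSS B* 82.

Huang, Y. and Valtorta, M. (2006). Pearl's calculus of intervention is complete. *UAI*.

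Knaus, M. C. and Pfleiderer, H. (2026). Causal graphs for conditional parallel trends. Working paper.

Nilsson, A., Bonander, C., Strömberg, U. and Björk, J. (2021). A directed acyclic graph for interactions. *International Journal of Epidemiology* 50.

Pearl, J. (1995). Causal diagrams for empirical research. *Biometrika* 82.

Robins, J. M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling* 7.

Robins, J. M. (1994). Correcting for non-compliance in randomized trials using structural nested mean models. *Communications in Statistics* 23.

Robins, J. M. (2003). Semantics of causal DAG models and the identification of direct and indirect effects. In *Highly Structured Stochastic Systems*. Oxford University Press.

Rodrigues, D. and Hatfield, L. A. (2026). A formal approach to variable selection in difference-in-differences. arXiv:2605.01114.

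Shpitser, I. and Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*.

Tian, J. and Pearl, J. (2002). A general identification condition for causal effects. *AAAI*.

Tikka, S., Hyttinen, A. and Karvanen, J. (2019). Identifying causal effects via context-specific independence relations. *NeurIPS*.

Xu, Y., Zhao, A. and Ding, P. (2026). Factorial difference-in-differences. *Journal of the American Statistical Association*. arXiv:2407.11937.

Zhang, J., Qin, T. and Xu, Y. (2026). Triple differences in political science: Effect modification, causal moderation, and negative control. arXiv:2612.34049.

# Supplementary Materials

## A1 Proofs

A *regime* replaces some structural equations and keeps the errors. In counterexamples, observed variables take the values $\pm1$, and the level $0$ of $G$ is recoded as $-1$. A *biased sign* is a $\pm1$ variable with mean $1/2$. All signs that we introduce are independent. A hidden node *stores* a sign by drawing it from its own error and carrying it as a coordinate. Observed variables not mentioned in a construction are independent uniform signs. Parity constructions of this kind go back to Shpitser and Pearl (2006).

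### A1.1 Three lemmas

Lemma A1 is the g-formula of Robins (1986).

**Lemma A1.** Suppose a regime changes only the equations of some clean variables $C$, giving each a new conditional mass function $p^*_C$ given its parents. For bounded $\varphi$, the mean of $\varphi(V,T,R)$ under the regime is $E[\varphi(V,T,R)\prod_Cp^*_C/p_C]$.

*Proof.* The joint law of all nodes is the product of their conditional laws given their parents. The factor of a clean $C$ is $p_C$, which is positive. The regime replaces it by $p_C^*$ and leaves the other factors unchanged. ∎

**Lemma A2.** Suppose two regimes differ only in the equation of a baseline variable $C$, and both hold fixed every clean descendant of $C$ other than $C$. If $C$ does not reach $T$, then $T$ has the same value under both regimes for every unit. The same holds for $R$.

*Proof.* If a node other than $C$ takes different values under the two regimes, then it is not held fixed, and one of its parents also takes different values. Suppose $T$ differs. Tracing such parents backward gives a directed path from $C$ to $T$. Its interior nodes are descendants of $C$ that are not held fixed, so they are opaque. Hence $C$ reaches $T$. ∎

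**Lemma A3.** Under Assumption 3, let $O$ be a common ancestor of $G$ and a junction. There are an integer $\ell\geq0$ and models indexed by $a\in\mathbb R$, all with the same law of $V$ and with $\Delta Y=0$, such that $\tau_{\rm em}=2^{1-\ell}a$. If $O=G$, then also $\tau_{\rm cm}=2^{1-\ell}a$.

*Proof.* Let $J$ be the junction, with paths $\pi_T$ to $T$ and $\pi_R$ to $R$ whose interiors are opaque. Replacing $J$ by the last node common to these paths, we may assume that they share only $J$.

By acyclicity, a directed path from $O$ to $J$ and the baseline parts of $\pi_T$ and $\pi_R$ form a directed tree rooted at $O$. Take a directed path from $O$ to $G$, and attach the part that follows its last node in the tree. The result is a directed tree containing $G$.

Give each tree node $N$ a sign $s_N$. This is its value if $N$ is observed, and one of its coordinates if $N$ is hidden. Let $s_O$ be uniform and drawn from the error of $O$. If $N$ has tree parent $N'$, let $s_N=s_{N'}\eta_N$ for a biased sign $\eta_N$.

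If $N$ is interior to $\pi_T$ or $\pi_R$, then $N$ is opaque. We store $\eta_N$ in $N$ if $N$ is hidden, and in a hidden parent of $N$ otherwise. Every other $\eta_N$ comes from the error of $N$. Each observed variable has a nondegenerate sign of its own as a factor, so $V$ has a positive law.

Let $N_T$ and $N_R$ be the last baseline nodes of $\pi_T$ and $\pi_R$. Then
$$s_{N_T}=s_{N_R}\prod_{N\text{ interior to }\pi_T\text{ or }\pi_R}\eta_N .$$
By Assumption 3, the right side is a function of the parents of $R$. Let $R$ be $a$ times the right side, and let $T=-a\,s_{N_T}$. Then $\Delta Y=0$.

Let $\ell$ be the distance between $G$ and $N_T$ in the tree. Then $s_{N_T}$ equals $G$ times a product of $\ell$ distinct $\eta$'s. Since $s_O$ is uniform, $G$ is independent of the $\eta$'s, and $E[R\mid G=g]=ag2^{-\ell}$. If $O=G$, the same representation holds after setting $G=g$, so $E[R(g)]=ag2^{-\ell}$. ∎

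### A1.2 Proofs of the results in Section 4

**Proof of Proposition 1.** *Sufficiency.* Regime $(g,j)$ holds $C_l$ at $c_l$ for all $l>j$. If $G$ is clean, it also sets $G=g$. If $G$ is opaque, it instead substitutes $g$ for $G$ in the equations of $C_1,\dots,C_j$. Write $T_{g,j}$, $R_{g,j}$ and $\Delta Y_{g,j}$ for the resulting values. By Lemma A1,
$$\delta_j=E[\Delta Y_{1,j}-\Delta Y_{0,j}].$$

We first check that $R_{g,k}=R(g)$. This is immediate for clean $G$. For opaque $G$, condition (ii) says that every ancestor of $R$ whose equation involves $G$ is one of $C_1,\dots,C_k$, and therefore receives the value $g$. By induction along a topological order, each ancestor of $R$ other than $G$ has the same value under regime $(g,k)$ as under the intervention $G=g$.

Let $\alpha_j=1$ if $C_j$ reaches $R$, and $\alpha_j=0$ otherwise. For $j\ge1$, Lemma A2 applies to regimes $(g,j)$ and $(g,j-1)$ with $C=C_j$. If $\alpha_j=0$, then $R$ is the same under both. If $\alpha_j=1$, then $C_j$ does not reach $T$ by (i), so $T$ is the same under both. Hence
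$$R_{g,j}-R_{g,j-1}=\alpha_j(\Delta Y_{g,j}-\Delta Y_{g,j-1}).\tag{A1}$$
Similarly,
$$R_{1,0}-R_{0,0}=\alpha_0(\Delta Y_{1,0}-\Delta Y_{0,0}).\tag{A2}$$
For clean $G$, (A2) follows from Lemma A2 with $C=G$. For opaque $G$, regimes $(1,0)$ and $(0,0)$ coincide and both sides vanish. Now write
$$R(1)-R(0)=R_{1,0}-R_{0,0}+\sum_{j=1}^k\{(R_{1,j}-R_{1,j-1})-(R_{0,j}-R_{0,j-1})\}.$$
Substituting (A1)–(A2) and taking expectations gives (1).

*Necessity.* If (i) fails, apply Lemma A3 with $O=G$.

If (ii) fails, then $G$ has a hidden parent, and it has a child $W$ that is either $R$ or an opaque ancestor of $R$. Let $T=0$ and $G=\xi$, where $\xi$ is a biased sign stored in that hidden parent.

Suppose first that $W$ is $R$ or is hidden. In the latter case, let $W$ copy $G$. By Assumption 3, $R$ has access to both $G$ and $\xi$. The models $R=G\xi$ and $R=1$ have the same observed law, and their values of $\tau_{\rm cm}$ are $1$ and $0$.

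Suppose next that $W$ is observed. Store a uniform sign $\zeta$ in a hidden parent of $W$. Take a directed path $W=W_0\to\dots\to W_\ell\to R$ with $\ell\ge0$, and let $W_i=W_{i-1}\eta_i$ for biased signs $\eta_i$. Compare
$$\text{Model 1: } W=G\zeta,\ \ R=W_\ell\,\xi\zeta;\qquad\qquad\text{Model 2: } W=\zeta,\ \ R=W_\ell\,\zeta .$$
In both, $W$ is uniform and independent of $(G,\eta_1,\dots,\eta_\ell)$, and $\Delta Y=W_\ell W$. The observed laws therefore agree, and $V$ has a positive law. In Model 1, $R(g)=g\xi\prod_i\eta_i$, so $\tau_{\rm cm}=2^{-\ell}$. In Model 2, $\tau_{\rm cm}=0$. ∎

**Proof of Proposition 2.** Necessity is Lemma A3. For sufficiency, we show that $E[T\mid G=g]-\beta(g)$ does not depend on $g$. Since $\Delta Y=T+R$, this gives (2).

Every descendant of a node that shares an ancestor with $G$ also shares one. Hence the clean descendants of $D_j$, other than $D_j$, lie among $D_{j+1},\dots,D_q$. By hypothesis, no $D_j$ is a junction.

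*Step 1: removing the non-ancestors of $G$.* For $m\le j\le q$, let regime $j$ hold $D_l$ at $d_l$ for $l>j$. Write $T_j$ and $\Delta Y_j$ for the resulting values, so that $T_q=T$. The argument for (A1), with the roles of $T$ and $R$ exchanged, gives
$$T=T_m+\sum_{j>m:\ D_j\text{ reaches }T}(\Delta Y_j-\Delta Y_{j-1}).\tag{A3}$$
These regimes change no ancestor of $G$. By Lemma A1, $E[\Delta Y_j\mid G=g]=E[\omega_j\Delta Y\mid G=g]$.

*Step 2: independence.* Let $T^x$ and $R^x$ be the values when $(D_1,\dots,D_q)$ is held at $x$, and let $t(x)$ and $r(x)$ be their means. Then $T^x$ is a function of the error of $T$ and the errors of those nodes $W$ that have a directed path to $T$ on which no node, including $W$, is held fixed.

Suppose such a $W$ is an ancestor of $G$. All baseline nodes on its path share the ancestor $W$ with $G$ and are not held fixed, so they are opaque. Then either $W$ or a parent of $W$ is a hidden ancestor of $G$ that reaches $T$. By Assumption 3 this node is a junction, contrary to the hypothesis.

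Hence $T^x$ is independent of the errors of the ancestors of $G$, and so of $(G,D_1,\dots,D_m)$. Since $T_m$ equals $T^x$ at $x=(D_1,\dots,D_m,d_{m+1},\dots,d_q)$,
$$E[T_m\mid G=g]=E[t(D_1,\dots,D_m,d_{m+1},\dots,d_q)\mid G=g].\tag{A4}$$

*Step 3: recovering $t$ up to a constant.* Lemma A1 gives $\mu=t+r$. By Lemma A2, $t(x)$ depends only on the coordinates $x_l$ for which $D_l$ reaches $T$, and $r(x)$ depends on none of those coordinates. Therefore $r(\tilde D)=r(d)$ and
$$t(D_1,\dots,D_m,d_{m+1},\dots,d_q)=t(\tilde D)=\mu(\tilde D)-r(d).$$
Together with (A3)–(A4), this yields $E[T\mid G=g]=\beta(g)-r(d)$. ∎

**Proof of Corollary 1.** Every descendant of $G$ shares the ancestor $G$ with $G$, so the condition of Proposition 2 implies condition (i) of Proposition 1. Condition (ii) holds for clean $G$. Row 3 of Table 1 shows that the converse fails. For part (ii), the arrows in question lie on no directed path from a descendant of $G$, and do not affect which variables are clean. ∎

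### A1.3 Proof of the result in Section 5

**Proof of Proposition 3.** We reduce from 3-SAT. Let $\Phi$ be a formula in $x_1,\dots,x_n$ with three literals per clause. Write $N\leftrightarrow N'$ for a parentless hidden node whose only children are $N$ and $N'$. The diagram has the following edges, and all named baseline nodes are observed.

- For $i=0,\dots,n$: $A_i\leftrightarrow B_i$, $A_i\leftrightarrow R$, $A_i\to T$, $B_i\to B_i'$, $B_i'\to T$ and $B_i'\to R$. For $i\ge1$, also $B_i\leftrightarrow R$.
- $G\to A_0$, $G\to K_0$, $K_0\leftrightarrow B_0$ and $K_0\to R$.
- For each clause $c$, the chain
$$R\leftrightarrow L_{c1}\leftrightarrow K_{c1}\leftrightarrow L_{c2}\leftrightarrow K_{c2}\leftrightarrow L_{c3}\leftrightarrow K_{c3}\leftrightarrow B_0,$$
with $K_{cu}\to R$ for $u=1,2,3$.
- $L_{cu}\to B_i$ if the $u$th literal of $c$ is $x_i$, and $L_{cu}\to A_i$ if it is $\neg x_i$.

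The diagram has size linear in $\Phi$ and meets the restrictions in the proposition. Since $G$ has no parents, $\tau_{\rm cm}=\tau_{\rm em}$. We show that this quantity is identified if and only if $\Phi$ is satisfiable.

Given a truth assignment, define the *selected* node $S_i$, for $i\ge1$, as $A_i$ if $x_i$ is true and $B_i$ otherwise. A literal is false exactly when its node $L_{cu}$ is a parent of a selected node. Write $A$, $B$, $B'$ and $S$ for the corresponding vectors.

*Case 1: $\Phi$ is satisfiable.* Fix a satisfying assignment. Let $\Lambda$ consist of $S$, all $K_{cu}$, and the $L_{cu}$ of false literals. Let $R^{b'}$ be the response when $B'$ is held at $b'$. We claim that in every model
$$R^{b'}\perp\!\!\!\perp(G,B_0)\mid K_0,\Lambda .\tag{A5}$$

We use d-separation. Delete $T$ and $B'$, and keep only the ancestors of the variables in (A5). This removes $A_0$, the unselected $A_i$ or $B_i$ for each $i\geq 1$, and the $L_{cu}$ of true literals. Every remaining observed node other than $G$ and $B_0$ is conditioned on.

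Consider an open path from $R$, stopped at its first visit to $\{G,B_0\}$. All its interior observed nodes are colliders, so all its links are of type $\leftrightarrow$, except possibly a last arrow out of $G$ or $B_0$. Now $B_0$ has no remaining child. The only remaining neighbor of $G$ is $K_0$, whose only $\leftrightarrow$ neighbor is $B_0$. The path must therefore join $R$ to $B_0$ by $\leftrightarrow$ links, which requires a complete clause chain. But every chain has lost the node of a true literal. This proves (A5).

Take two models with the same observed law, with expectations $E_1$ and $E_2$. The parents of $T$ are $A$ and $B'$, so
$$E_2[R\mid V]-E_1[R\mid V]=E_1[T\mid V]-E_2[T\mid V]=f(A,B')$$
for some function $f$. We must show that $E[f(A,B')\mid G]$ is constant.

Fix $b'$, put $F=f(A,b')$, and let $V^-$ be $V$ without $B'$. The nodes $B'$ are generated from $B$ by their own errors and have no baseline children. Hence $F=E_2[R^{b'}\mid V^-]-E_1[R^{b'}\mid V^-]$. By (A5),
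$$E[F\mid G,B_0,K_0,\Lambda]=h(K_0,\Lambda)$$
for some function $h$, and so $h(K_0,\Lambda)=E[F\mid G,K_0,\Lambda]$. Given $G$, the node $K_0$ is independent of $(A,\Lambda)$, because neither $K_0$ nor its hidden parent is an ancestor of them. By positivity, $h$ does not depend on $K_0$. Thus $E[F\mid G,B_0,\Lambda]=h(\Lambda)$.

The vector $(B,B',\Lambda)$ contains no descendant of the parentless node $G$, so it is independent of $G$. It follows that $E[F\mid G,B_0,S]$ does not depend on $G$.

The blocks $(G,A_0,B_0),(A_1,B_1),\dots,(A_n,B_n)$ have pairwise disjoint sets of ancestors, so they are mutually independent. Each $B_i$ absent from $(B_0,S)$ lies in a block whose $A_i$ belongs to $S$. Conditioning on these $B_i$ as well therefore leaves the conditional law of $A$ unchanged:
$$E[F\mid G,B,S]=E[F\mid G,B_0,S].$$
Averaging over $S$ shows that $E[F\mid G,B]$ does not depend on $G$. Finally,
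$$E[f(A,B')\mid G,B,B'=b']=E[f(A,b')\mid G,B].$$
Averaging over $(B,B')$ shows that $E[f(A,B')\mid G]$ is constant.

*Case 2: $\Phi$ is unsatisfiable.* We perturb a simple law by products of signs, in the spirit of Evans (2018).

A *pattern* $\pi$ is a tree of $\leftrightarrow$ links together with, for each of its nodes $N$, a product $\chi_{\pi,N}$ of observed parents of $N$. The nodes of a pattern are observed variables and possibly $R$. We use the following patterns, with $\chi_{\pi,N}=1$ unless stated otherwise.

(a) For $i=0,\dots,n$, the link $A_i\leftrightarrow B_i$. For $i=0$, set $\chi_{\pi,A_0}=G$.

(b) For each assignment, the star joining $R$ to $A_0,S_1,\dots,S_n$. Set $\chi_{\pi,R}=\prod_{i=0}^nB_i'$.

(c) For each assignment, choose a clause $c$ that it falsifies. Take the star joining $R$ to $S_1,\dots,S_n$, the chain of $c$, and the link $B_0\leftrightarrow K_0$. Let $\chi_{\pi,S_i}$ be the product of those of $L_{c1},L_{c2},L_{c3}$ that are parents of $S_i$. Set $\chi_{\pi,K_0}=G$ and $\chi_{\pi,R}=K_0K_{c1}K_{c2}K_{c3}\prod_{i=0}^nB_i'$.

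For each link of each pattern, the corresponding hidden node stores a separate uniform sign. Let $\psi_{\pi,N}$ be $\chi_{\pi,N}$ times the signs of the links of $\pi$ at $N$. This is a function of the parents of $N$.

Let $B_i'$ be $B_i$ times a biased sign. Generate every other observed node $N$ by
$$P(N=y\mid{\rm pa}(N))=\tfrac12\Big(1+\kappa y\sum_{\pi\ni N}\psi_{\pi,N}\Big),\qquad y=\pm1,$$
with $\kappa>0$ small enough that these probabilities are positive. Let $P_0$ be the law of $V$ when $\kappa=0$.

Expand the product of these conditional probabilities. In each term, every node picks at most one pattern. Patterns are connected, and the sign of a link occurs only at its two endpoints. A term therefore survives averaging over the hidden signs exactly when each pattern is picked at all of its nodes or at none.

In the expansion of $P(v)$, the node $R$ picks nothing, so only patterns of type (a) survive. With $\gamma_0=g$ and $\gamma_i=1$ for $i\ge1$,
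$$P(v)=P_0(v)\prod_{i=0}^n(1+\kappa^2\gamma_ia_ib_i).\tag{A6}$$

Next let $\pi$ have type (b) or (c), with $|\pi|$ observed nodes, and expand $E[\psi_{\pi,R}1_{\{V=v\}}]$. Here $R$ picks $\pi$, so all nodes of $\pi$ must pick it. No other pattern can survive, because $\pi$ contains $R$ and one of $A_i,B_i$ for every $i$. In type (c), each $K$ and each $L$ in $\pi$ occurs twice and cancels, where for the $L$'s we use that all three literals are false. Hence
$$E[\psi_{\pi,R}1_{\{V=v\}}]=\kappa^{|\pi|}P_0(v)\prod_{i=0}^nb_i'\prod_{i=1}^ns_i\times
\begin{cases}a_0&\text{for type (b)},\\ g\,b_0&\text{for type (c)}.\end{cases}\tag{A7}$$

Let $f(v)=\prod_{i=0}^na_ib_i'$. By (A6),
$$P(v)f(v)=P_0(v)\prod_{i=0}^nb_i'\prod_{i=0}^n(a_i+\kappa^2\gamma_ib_i).$$
On expanding the last product, each term is a constant multiple of one of the expressions (A7). Some linear combination $\Psi$ of the $\psi_{\pi,R}$ therefore satisfies $E[\Psi\mid V]=f(V)$. Here $\Psi$ is a bounded function of the parents of $R$, and $f(V)$ is a function of the parents of $T$.

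Choose $\epsilon\in(0,1]$ with $\epsilon|\Psi|\le1$. In Model 1, let $R=0$, and let $T$ be a sign with mean $\epsilon f(V)$ given its parents. In Model 2, let $T=0$, and let $R$ be a sign with mean $\epsilon\Psi$ given its parents. In both models, $\Delta Y$ is a sign with mean $\epsilon f(V)$ given $V$, so the observed laws agree.

By (A6), $E[f(V)\mid G=g]=g(\kappa^2/2)^{n+1}$. The estimand equals $0$ in Model 1 and $2\epsilon(\kappa^2/2)^{n+1}$ in Model 2, so it is not identified. ∎
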